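# Integer Programming with Quadratic Constraints Is Undecidable on Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether restrictions on variable interactions can replace domain bounds in nonlinear integer programming. We prove that integer feasibility of (possibly nonconvex) quadratic inequalities over unbounded domains is undecidable even when the primal graph is a path. This remains true if either the number of variables or the coefficients are bounded by an absolute constant. Neither the degree nor the treewidth can be lowered. We also answer a question of Eiben, Ganian, Knop and Ordyniak on quadratic objectives with linear constraints: that problem is NP-hard with maximum coefficient one and mixed primal treedepth three, while at treedepth two it is fixed-parameter tractable in the maximum coefficient.

## Introduction

Many algorithms for integer programs rely on the sparsity of the *primal graph*, which joins two variables if they share a constraint. Eiben et al. (2019) brought this approach to Integer Quadratic Programming (IQP) and to programs with polynomial constraints. They proved that the latter are fixed-parameter tractable parameterized by the domain and the treewidth of the *mixed* primal graph, which also records interactions in the objective. Their results for unbounded domains require linear constraints.

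Some such requirement is needed, since quadratic constraints make integer programming undecidable (Jeroslow 1973). The closest structural result we know is due to Matiyasevich and Robinson (1974). Their representation of recursively enumerable sets gives undecidability at primal treewidth two, using inequalities of high degree in three variables. The usual way of lowering the degree introduces constraints $z=x+y$ and $z=xy$, which again create triangles. We are not aware of an undecidability result for quadratic inequalities with two variables each, on any graph.

Acyclic instances might be expected to behave better. For example, continuous box-constrained quadratic programs are polynomial-time solvable on forests but NP-hard at treewidth two (Del Pia and Khajavirad 2026). Moreover, a quadratic inequality in two variables only describes a region bounded by a conic, and cannot state that one variable is the sum of two others.

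**Our Results.** We consider two settings, summarized in Table 1.

**Setting 1: Quadratic Constraints.** Our main result (Theorem 3) is that no algorithm decides whether quadratic inequalities of the form $q(x_{i-1},x_i)\ge 0$ have a common integer solution. One may additionally fix either the number of variables or a bound on the coefficients. For any sufficiently large fixed coefficient bound, this yields a dichotomy on subgraph-closed graph classes: feasibility is polynomial-time solvable if the treedepth is bounded, and undecidable otherwise.

The proof never stores the unknowns of a Diophantine equation in variables. It computes with fractional parts of numbers $\sqrt p\,X$, which serve as real-valued registers of a single integer $X$. A path can compare these registers, copy them approximately to an integer near $X^2$, and multiply them. Integrality is then recovered from the norm form of $\mathbb Z[\sqrt5]$. Identities between fractional parts like the one we use for multiplication are familiar from generalized polynomials (Bergelson and Leibman 2007). The last step is in the spirit of the lattice description of $\sqrt n \bmod 1$ by Elkies and McMullen (2004).

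**Setting 2: Quadratic Objectives.** Eiben et al. asked whether the maximum coefficient and the mixed primal treedepth suffice for fixed-parameter tractability of IQP. Theorem 14 shows that they do not unless P = NP, and locates the exact threshold.

| Problem | Structure | Explicit restriction | Complexity |
|---|---|---|---|
| Quadratic constraints | path | constant number of variables | **undecidable** |
| Quadratic constraints | path | constant coefficient bound | **undecidable** |
| IQP | mixed treedepth 3 | maximum coefficient 1 | **NP-hard** |
| IQP | mixed treedepth 2 | coefficient as parameter | **FPT** |

Table 1: Our results. No domain bounds are assumed.

## Preliminaries

### Integer Programs

An instance of QUADRATIC FEASIBILITY is a finite set of inequalities $q\ge0$, where each $q$ is an integer polynomial of degree at most two. The question is whether they have a common integer solution. Constant terms count as coefficients. We use equations, strict inequalities and rational coefficients as shorthand.

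A *path instance* has variables $x_0,\dots,x_r$, and each constraint involves only two consecutive variables. Adding the constraints $x_{i-1}^2+x_i^2\ge0$ makes its primal graph exactly a path.

In IQP, an integer quadratic polynomial is maximized subject to linear inequalities. The *mixed primal graph* joins two variables if they share a constraint or a monomial of the objective. The *treedepth* of a graph is the least number of levels of a rooted forest on its vertices in which every edge joins an ancestor to a descendant.

### Fractional Parts

Let $[x]=\lfloor x+1/2\rfloor$, $\langle x\rangle=x-[x]$ and $\|x\|=|\langle x\rangle|$. Let $\mathbb K$ be the real field generated by the square roots of all primes. The *register* with *multiplier* $\beta\in\mathbb K$ is the function $X\mapsto\langle\beta X\rangle$.

Multipliers $\beta_1,\dots,\beta_k$ are *independent* if $1,\beta_1,\dots,\beta_k$ are linearly independent over $\mathbb Q$. Square roots of distinct squarefree integers greater than one are independent.

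We use Liouville's inequality in two forms. If $\beta$ has degree $r\ge2$, then $\|\beta X\|=\Omega(X^{1-r})$ with a computable constant. For fixed multipliers, a nonzero integer combination of $1,\beta_1,\dots,\beta_k$ with coefficients of absolute value at most $h$ has absolute value $\Omega(h^{-C})$ for a constant $C$.

**Proposition 1** (Schmidt 1970; Niederreiter 1972). *Fix independent multipliers $\beta_1,\dots,\beta_k$ and let $N$ be sufficiently large. For every axis-parallel box in $(\mathbb R/\mathbb Z)^k$ of volume at least $N^{-4/5}$, every interval of length $N$ contains an integer $Y$ with $(\beta_1Y,\dots,\beta_kY)$ in the box.*

This follows from the discrepancy bound $O(N^{-1+\varepsilon})$ for algebraic multipliers. Its threshold is ineffective, which is harmless because we use it only to prove that solutions exist.

The next proposition collects the Erdős–Turán–Koksma, van der Corput and Kusmin–Landau inequalities in the forms we need. Write $e(x)=\exp(2\pi i x)$.

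**Proposition 2** (see Kuipers and Niederreiter 1974; Graham and Kolesnik 1991).

1. *For all $k$ and $c_1>0$ there is $c>0$ with the following property. Suppose $x_1,\dots,x_N\in\mathbb R^k$ satisfy $\sum_l e(h\cdot x_l)=O(N^{3/4})$ uniformly for all $h\in\mathbb Z^k$ with $0<\max_j|h_j|\le N^{c_1}$. If $N$ is large, then every cube of side $N^{-c}$ contains some $x_l$ modulo one.*
2. *If $f$ is smooth and $|f''|=\Theta(\lambda)$ on $[1,N]$, then $\sum_{l\le N}e(f(l))=O(N\lambda^{1/2}+\lambda^{-1/2})$.*
3. *If $f'$ is continuous and monotone and $\lambda\le|f'|\le1/2$ on $[1,N]$, then this sum is $O(1/\lambda)$.*

## Quadratic Constraints on Paths

The goal of this section is the following theorem.

**Theorem 3.** *For every recursively enumerable set $S$ of positive integers there are a constant $c_S$ and an algorithm which, given $n\ge1$, constructs two path instances of* QUADRATIC FEASIBILITY *such that:*

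- *each instance is feasible if and only if $n\in S$;*
- *the first has at most $c_S$ variables;*
- *the second has coefficients of absolute value at most $c_S$.*

*In particular, the problem is undecidable on paths under either restriction, for a suitable constant.*

The theorem is tight in several respects. With linear constraints the problem is in NP, even if one quadratic inequality is added (Del Pia, Dey, and Molinaro 2017). Edgeless primal graphs give univariate problems. Bounded domains give tractability (Eiben et al. 2019, Theorem 8). Finally, bounding both the number of variables and the coefficients leaves only finitely many instances.

**Corollary 4.** *Fix a sufficiently large integer $c$ and a subgraph-closed class $\mathcal G$. On instances with maximum coefficient at most $c$ and primal graph in $\mathcal G$,* QUADRATIC FEASIBILITY *is polynomial-time solvable if $\mathcal G$ has bounded treedepth, and undecidable otherwise.*

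*Proof.* If the treedepth is unbounded, then $\mathcal G$ contains all paths and Theorem 3 applies.

Otherwise we prune as in (Ganian and Ordyniak 2018). Compute a treedepth decomposition and process it bottom-up. Whenever two sibling subtrees carry the same constraints up to renaming their own variables, delete one. This preserves feasibility, since an assignment can be copied from one to the other. Only finitely many constraints are possible along a root-to-leaf path, so by induction on the height only finitely many pruned instances can occur. Their answers form a finite table. □

This algorithm is non-uniform: by Theorem 3, the table cannot be computed from the two bounds. We now turn to the proof of Theorem 3.

### Tests

A path instance *defines* the relation consisting of the pairs $(x_0,x_r)$ that extend to a solution. Definable relations are closed under composition and converse. A function is *definable* if its graph, restricted to all arguments above some threshold, is definable.

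A set $T\subseteq\mathbb Z$ is a *test* if the identity relation on $T$ is definable; we say that $T$ *accepts* its elements. Tests are closed under intersection and can be inserted at any variable of a path.

**Lemma 5.** *Let $T$ be a test, and let $R$ be a definable relation in which the second coordinate determines the first. Then $\{X : (X,Y)\in R\text{ for some }Y\in T\}$ is a test.*

*Proof.* Compose $R$, the identity on $T$, and the converse of $R$. □

Call $Y$ a *child* of $X\ge1$ if $(X-\frac14)^2\le Y\le(X+\frac14)^2$, and call $\sqrt Y-X$ its *offset*. The children of $X$ fill an interval of length $X$, and a child determines its parent. Hence "$X$ has a child in $T$" is a test whenever $T$ is.

**Lemma 6.** *For every positive $\beta\in\mathbb K$, the functions $\lfloor\beta X\rfloor$ and $[\beta X]$ are definable. The defining paths are computable from $\beta$, and their lengths are bounded in terms of the degree of $\beta$.*

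*Proof.* Let $a\in\mathbb Q$, and let $q$ be a rational polynomial of degree one or two with positive leading coefficient. With $w=\pm(Y-aX)$, the constraints
$$w\ge0,\qquad w^2\le q(X)<(w+1)^2$$
have exactly one integer solution $Y$ for large $X$. It satisfies $Y=aX\pm\sqrt{q(X)}+O(1)$. In particular $\lfloor\sqrt X\rfloor$ is definable, as is $X^2$.

Call $\beta>0$ *good* if some definable function equals $\beta X+O(1)$. Positive numbers of degree at most two are good, and so are products of good numbers. If $F$ shows that $\beta^2$ is good, then $\lfloor\sqrt{F(X^2)}\rfloor$ shows that $\beta$ is good.

Suppose $\beta$ has degree greater than two. The Galois group of $\mathbb Q(\beta)$ is an elementary abelian 2-group with distinct nontrivial elements $\sigma,\pi$. We have
$$\beta^2=|\beta\cdot\sigma\beta|\cdot|\beta\cdot\pi\beta|\cdot|\sigma\beta\cdot\pi\beta|^{-1}.$$
The factors are fixed by $\sigma$, $\pi$ and $\sigma\pi$, respectively, so they have smaller degree. By induction every positive $\beta\in\mathbb K$ is good.

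For rational $\beta$, linear constraints define $\lfloor\beta X\rfloor$. Otherwise let $r$ be the degree of $\beta$, let $M>r$ be a power of two, and let $F$ show that $\beta^M$ is good. Repeated squaring and repeated integer square roots define $\lfloor F(X^M)^{1/M}\rfloor$. Since
$$F(X^M)^{1/M}=\beta X+O(X^{1-M})\quad\text{and}\quad\|\beta X\|=\Omega(X^{1-r}),$$
this equals $\lfloor\beta X\rfloor$ above a computable threshold. Finally, $[\beta X]=\lfloor(\lfloor2\beta X\rfloor+1)/2\rfloor$. □

We say that a test *checks* a condition on registers and offsets if the following two statements hold.

- Every accepted number satisfies the condition, and the registers and offsets involved have absolute value at most $1/100$.
- Every sufficiently large number that satisfies the condition, with these registers and offsets sufficiently small, is accepted.

**Lemma 7.** *The following conditions can be checked:*

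1. *a homogeneous rational linear inequality between registers of $X$;*
2. *for a child $Y$ of $X$, such an inequality between the increments $t(Y)-t(X)$ of registers $t$;*
3. *for a child $Y$ of $X$ with offset $a$, and the register $f$ with multiplier $-\sqrt p$ for a prime $p$, either of the inequalities $f(X)\le\sqrt p\,a$ and $f(X)\ge\sqrt p\,a$.*

*In the last two cases the test is applied to $Y$.*

*Proof.* (1) Adding an integer to a multiplier does not change its register, so we may assume $\beta>1$. For an integer $M\ge2$,
$$M\mid\lfloor M\beta X\rfloor\iff\langle\beta X\rangle\in[0,\tfrac1M),\qquad M\mid[M\beta X]\iff\langle\beta X\rangle\in[-\tfrac1{2M},\tfrac1{2M}).$$
Divisibility by $M$ is a test, by Lemma 5 applied to $X=MY$. By Lemmas 5 and 6, both displayed conditions are tests for large $X$.

To check $\sum_j n_j\langle\beta_jX\rangle\ge0$ with integers $n_j$, use the second condition to make the registers so small that the sum equals $\langle(\sum_j n_j\beta_j)X\rangle$. Then apply the first condition with $M=2$.

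(2) The relation $\{(Y,Y-X): Y\text{ is a child of }X\}$ is defined by one edge. The ranges of $Y-X$ for different parents $X$ are disjoint, so $Y-X$ determines $Y$. Thus any test on $Y-X$ yields a test on $Y$. Require $|t(Y)|,|t(Y-X)|\le1/200$, so that $t(Y-X)=t(Y)-t(X)$, and apply (1) to $Y-X$.

(3) Let $r\ge1$ be an integer and let $-\frac14\le c\le c'\le\frac14$ be rational. With $w=E-Y$, consider the edge
$$w\ge1,\qquad (w+c)^2\le rY\le(w+c')^2.$$
It forces $E=Y+[\sqrt{rY}]$, which determines $Y$. Hence $\langle\sqrt{rY}\rangle\in[c,c']$ is a test. Use $r=1$ and $r=p$ to make $a$ and $\langle\sqrt{pY}\rangle$ small. Then $\langle\sqrt{pY}\rangle=\sqrt p\,a-f(X)$, and we can prescribe its sign. □

The next lemma supplies a nonlinear comparison. Write $e_j=\langle\sqrt j\,Y\rangle$ for $j\in\{2,3,6\}$, and $g=\langle\sqrt2\,Y^2\rangle$.

**Lemma 8.** *For each $\sigma\in\{1,-1\}$ there is a test $T_\sigma$ whose elements satisfy $\sigma(e_6-e_2^2)\ge0$. It accepts every sufficiently large $Y$ for which $e_2,e_3,e_6,g$ are sufficiently small and, for some $\varepsilon>0$,*
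$$\sigma e_3\in[0,\varepsilon],\qquad -\sigma g\in[0,\varepsilon],\qquad \sigma(e_6-e_2^2)\ge3\varepsilon.$$

*Proof.* Require $e_2,e_3,e_6,g$ to have absolute value at most $1/100$. Put
$$A=[\sqrt2Y]=\sqrt2Y-e_2,\qquad B=[\sqrt3A]=\sqrt6Y-e_6.$$
Expanding $e_2^2=(\sqrt2Y-A)^2$ and multiplying by $\sqrt2$ gives $\sqrt2A^2\equiv\sqrt2e_2^2-2g\pmod 1$. Also $\sqrt2B\equiv2e_3-\sqrt2e_6\pmod1$. Therefore
$$\langle\sqrt2(A^2+B)\rangle=\sqrt2(e_2^2-e_6)+2(e_3-g).\tag{1}$$

The map $Y\mapsto A^2+B$ is the composition of $Y\mapsto[\sqrt2Y]$, squaring, and $W\mapsto W+[\sqrt{3W}]$. These maps are definable and strictly increasing. By Lemmas 5 and 7 we may thus require
$$\sigma e_3\ge0,\qquad\sigma g\le0,\qquad\sigma\langle\sqrt2(A^2+B)\rangle\le0.$$
Both claims follow from (1), the second because $3\sqrt2>4$. □

### Setting the Registers

To satisfy these tests we need integers with prescribed register values. In the next two lemmas, distances from prescribed values are measured modulo one.

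**Lemma 9.** *For fixed independent multipliers there is $c>0$ such that every sufficiently large $X$ has a child $Y$ whose registers, together with $\langle\sqrt2Y^2\rangle$, are within $X^{-c}$ of any prescribed values.*

*Proof.* Let $\beta$ be the vector of multipliers. Consider the sum $\Sigma$ of $e((h\cdot\beta)Y+h'\sqrt2Y^2)$ over the $N=X+O(1)$ children of $X$, where $(h,h')\ne0$ has entries of absolute value at most $N^{c_1}$.

If $h'=0$, then $\Sigma=O(1/\|h\cdot\beta\|)=O(N^{Cc_1})$. Otherwise, squaring and summing geometric series gives
$$|\Sigma|^2\le N+\sum_{l=1}^{N-1}\|2\sqrt2h'l\|^{-1}=O(|h'|N\log N).$$
The last bound holds because the numbers $2\sqrt2h'l$ with $|l|<N$ are $\Omega(1/(|h'|N))$ apart modulo one. For small $c_1$, Proposition 2(1) applies. □

We also need to make one register far smaller than this lemma allows, while still controlling the ancestors.

**Lemma 10.** *Let $\sqrt5,\beta_1,\dots,\beta_k$ be independent. There is $c\in(0,1)$ such that every sufficiently large $w$ starts a chain of successive children $w,w',s,Z$ with*
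$$\|\sqrt5Z\|\le w^{-4},\qquad|\sqrt Z-s|\le w^{-c},$$
*in which the $\beta_j$-registers of $w'$, $s$ and $Z$ are within $w^{-c}$ of any $3k$ prescribed values.*

*Proof.* Let $N=\lfloor w^{1/(10k+10)}\rfloor$. Proposition 1 yields:

- an integer $Z_0\in[w^8,w^8+w^6]$ with $\|\sqrt5Z_0\|\le w^{-4}/2$, whose registers are within $1/N$ of the values prescribed for $Z$;
- an integer $\Delta\in[w^6/\sqrt N,\,2w^6/\sqrt N]$ with $\|\sqrt5\Delta\|\le w^{-4}/(2N)$ and $\|\beta_j\Delta\|\le N^{-2}$ for all $j$.

Indeed, both boxes have volume at least $w^{-4.2}$, and both intervals have length at least $w^{5.9}$. Each $Z_l=Z_0+l\Delta$ with $1\le l\le N$ satisfies $\|\sqrt5Z_l\|\le w^{-4}$ and has its registers within $2/N$ of the prescribed values.

Let $\bar\beta=(1,\beta_1,\dots,\beta_k)$. We apply Proposition 2(1) to the points $(\bar\beta Z_l^{1/2},\bar\beta Z_l^{1/4})$. The phases are
$$f(l)=\gamma Z_l^{1/2}+\gamma'Z_l^{1/4},$$
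where $\gamma,\gamma'$ are integer combinations of the entries of $\bar\beta$, not both zero. For small $c_1$, each nonzero one has absolute value between $N^{-1/4}$ and $N^{1/4}$.

If $\gamma\neq0$, then $|f''|=\Theta(|\gamma|\Delta^2w^{-12})=\Theta(|\gamma|/N)$. If $\gamma=0$, then $f'$ is monotone and $|f'|=\Theta(|\gamma'|/\sqrt N)$. By Proposition 2(2) and (3), the exponential sum is $O(N^{3/4})$ in both cases.

Hence for some $c'>0$ we can choose $Z=Z_l$ such that $Z^{1/2}$ and $Z^{1/4}$ are within $N^{-c'}$ of integers $s$ and $w'$, and their products with the $\beta_j$ are within $N^{-c'}$ of the prescribed values. The registers of $s$ and $w'$ then have error $O(N^{-c'})$. Finally, $Z=w^8+O(w^{6.5})$ gives $\sqrt{w'}=w+o(1)$, and we also have $\sqrt s=w'+o(1)$. So the four numbers form a chain of children. □

### Polynomial Inequalities between Registers

**Lemma 11.** *Let $u,v$ be disjoint tuples of registers whose multipliers are $\pm\sqrt p$ for distinct primes $p\ge5$. Let $P,Q$ be polynomials with nonnegative integer coefficients and no constant terms. There are a test and a constant $\eta>0$ such that:*

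1. *every accepted $X$ satisfies $u(X),v(X)\ge0$ and $P(u(X))>Q(v(X))$;*
2. *a number $X>1/\eta$ is accepted if each register $t$ of $u,v$ can be given a tolerance $\varepsilon_t$ with $0<\varepsilon_t\le t(X)\le\eta$ such that*
$$\prod_t\varepsilon_t\ge X^{-3/4},\qquad P(u(X)-\varepsilon_u)-Q(v(X)+\varepsilon_v)\ge1/X.$$

*Proof.* Name the given registers $t_1,\dots,t_k$. By the identity $2xy=(x+y)^2-x^2-y^2$, there are rational linear forms $\ell_{k+1},\dots,\ell_r,\ell$ such that the recursion
$$t_i=\ell_i(t_1,\dots,t_{i-1})^2\qquad(k<i\le r)\tag{2}$$
gives $\ell(t)=P(u)-Q(v)$. Introduce registers $t_0,t_{k+1},\dots,t_r$ whose multipliers are square roots of further primes $p\ge5$. The register $t_0$ will bound the errors.

For constants $L$ and $C$ chosen below, the test asks for a chain of children $X=X_0,X_1,\dots,X_L=W$ that passes these checks.

- Along the chain, $t_1,\dots,t_k$ are nonnegative, the registers of $u$ do not increase, and those of $v$ do not decrease.
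- At $W$ we have $t_0\ge0$ and $\ell(t)\ge Ct_0$.
- For each $i>k$ and each sign $\sigma$, the number $W$ has a child $Y\in T_\sigma$ with
$$|t_j(Y)-t_j(W)|\le t_0(W)-t_0(Y)\quad(1\le j\le r),$$
$$|e_2-\ell_i(t(Y))|\le t_0(Y),\qquad|e_6-t_i(Y)|\le t_0(Y).$$

This is a test by Lemmas 5, 7 and 8.

(1) The last group of checks implies $0\le t_0(Y)\le t_0(W)$. Using both signs $\sigma$, we get $t_i=\ell_i(t)^2+O(t_0)$ at $W$. Registers are bounded, so induction along (2) gives $\ell(t)=P(u)-Q(v)+O(t_0)$ at $W$. Take $C$ larger than the implied constant. Since its multiplier is irrational, $t_0(W)>0$. Thus $P(u)>Q(v)$ at $W$, and by monotonicity also at $X$.

(2) By Proposition 1, choose $X_1,\dots,X_{L-1}$ so that each step moves each given register $t$ in its permitted direction by at most $\varepsilon_t/(2L)$. These boxes have volume $\Omega(X^{-3/4})$, which suffices. Move the values at $X_{L-1}$ by a further $\varepsilon_t/4$ and extend them by (2) to a vector $\bar t$. Then $\ell(\bar t)\ge1/X$, and all entries of $\bar t$ are $O(\eta)$.

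Let $\varepsilon=X^{-2}$. If $L$ is large enough, Lemma 9 lets us prescribe values at $W$ and at its children with error at most $\varepsilon^2$. At $W$ prescribe $\bar t$ and $t_0=20\varepsilon$. At the child for $(i,\sigma)$ prescribe $\bar t$ and
$$t_0=10\varepsilon,\quad e_2=\ell_i(\bar t),\quad e_6=\bar t_i+4\sigma\varepsilon,\quad e_3=\sigma\varepsilon/2,\quad g=-\sigma\varepsilon/2.$$
For sufficiently small $\eta$, all checks and the conditions of Lemma 8 are satisfied. □

We say that this test *certifies* $P(u)>Q(v)$.

### The Reduction

Fix a recursively enumerable set $S$. There is an integer polynomial $H(y_2,\dots,y_\nu)$ of some degree $d\ge1$ such that, for $n\ge1$:

- if $H$ has an integer zero with $y_2=n^2$, then $n\in S$;
- if $n\in S$, then $H$ has a zero consisting of perfect squares with $y_2=n^2$.

To obtain $H$, take a Diophantine representation of $\{n^2:n\in S\}$ with integer unknowns (Matiyasevich 1970) and replace each unknown by $y+y'-y''$. Every integer has this form with three squares, since $2j+1=(j+1)^2+0-j^2$ and $2j+2=(j+1)^2+1-j^2$.

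Let $J$ be a sufficiently large constant, depending only on $\nu$ and $d$, and put $m=2^{J+1}-2$. We use the register $\tau$ with multiplier $\sqrt2$, the register $\theta$ with multiplier $\sqrt5$, and the *storage registers*
$$\tau_i^\pm,\ a_i^\pm,\ b_i^\pm,\ f_i^\pm\quad(0\le i\le\nu),\qquad D_1^\pm,\ D_2^\pm.$$
These have multipliers $-\sqrt p$ for distinct primes $p\ge7$. Let $p_i^\pm$ be the prime of $f_i^\pm$. Superscripts indicate lower and upper bounds.

In formal variables $\tau,a_i,b_i$, put $D_i=(a_i-a_0)(b_i-b_0)$ and consider the polynomials
$$\begin{gathered}D_1,\qquad\tau^2-6D_1,\qquad D_1^2-\tau D_i^2\quad(2\le i\le\nu),\\ D_1^{2d}\bigl(1-4H(D_2/D_1,\dots,D_\nu/D_1)^2\bigr),\\ D_j-D_j^-,\qquad D_j^+-D_j\quad(j=1,2).\end{gathered}\tag{3}$$
None of them has a constant term.

The instance for $n$ is a path $y,x,X_0,\dots,X_J=s$ with inserted tests. It expresses the following conditions.

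**(C1)** We have $x^2-2y^2=1$, $y>0$, $x\ge x_*$ and $X_0=2x^2+x-1$, where $x_*$ is a large constant. Each $X_{j+1}$ is a child of $X_j$. We check that $\tau$ is nonnegative and does not increase along this chain.

**(C2)** At $s$ we check that the storage registers are nonnegative and that $\tau_i^-\le\tau\le\tau_i^+$. We certify $(f_i^-)^2>p_i^-(a_i^-)^2$ and $p_i^+(a_i^+)^2>(f_i^+)^2$.

**(C3)** For each $i\in\{0,\dots,\nu\}$, the number $s$ has a child $Y_i$, with offset $a_i$, for which:

- we check $f_i^-(s)\le\sqrt{p_i^-}\,a_i$ and $\sqrt{p_i^+}\,a_i\le f_i^+(s)$;
- we check that, from $s$ to $Y_i$, the registers $b_i^-,\tau_i^+$ do not decrease and $b_i^+,\tau_i^-$ do not increase;
- at $Y_i$ we certify $\theta>b_i^-(\tau_i^+)^m$ and $b_i^+(\tau_i^-)^m>\theta$.

**(C4)** Write each polynomial in (3) as $P-Q$ by separating its positive and negative monomials. Substitute $\tau_0^-,a_i^-,b_i^-$ for the formal variables in $P$, and $\tau_0^+,a_i^+,b_i^+$ for those in $Q$. At $s$ we certify $P>Q$.

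**(C5)** At $s$ we check $2D_2^-\ge(2n^2-1)D_1^+$ and $2D_2^+\le(2n^2+1)D_1^-$.

By Lemmas 5, 7 and 11 this is a path instance. Only (C5) depends on $n$.

Condition (C1) ties a register to the size of $s$. Put $\omega=x+\sqrt2y$. Then $\sqrt2x-2y=\sqrt2/\omega$ and $\sqrt2(2x^2-1)-4xy=\sqrt2/\omega^2$. Hence, as $x\to\infty$,
$$\tau(X_0)=\sqrt2(\omega^{-1}+\omega^{-2})\sim X_0^{-1/2},\qquad s\sim X_0^{2^J}\sim\tau(X_0)^{-(m+2)}.\tag{4}$$

**Lemma 12.** *For a suitable $x_*$ independent of $n$, feasibility of the instance implies $n\in S$.*

*Proof.* Let $\tau=\tau(s)>0$, let $a_i$ be the offset of $Y_i$, and put $b_i=\theta(Y_i)/\tau^m$. By (C2) and (C3), each of these numbers lies between its lower and upper storage registers at $s$, which are nonnegative. By (C4), all polynomials in (3) are therefore positive at these values.

For $i\ge1$ put
$$r_i=Y_i-Y_0=(a_i-a_0)(2s+a_i+a_0),\qquad\xi_i=\theta(Y_i)-\theta(Y_0)=(b_i-b_0)\tau^m.$$
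The number $\sqrt5r_i-\xi_i$ is an integer. Hence so is
$$N_i=5r_i^2-(\sqrt5r_i-\xi_i)^2=2\sqrt5\,r_i\xi_i-\xi_i^2=\Lambda D_i+O(\tau^m),$$
where $\Lambda=4\sqrt5\,s\tau^m$.

Since $D_1>0$, we have $r_1\ne0$, and so $N_1\ne0$ because $\sqrt5$ is irrational. By (3), (4) and $\tau\le\tau(X_0)$,
$$0<\Lambda D_1<\tfrac{4\sqrt5}{6}\,s\tau^{m+2}\le\tfrac{4\sqrt5}{6}+o(1)<1.6.$$
For large $x_*$ this forces $N_1=1$. Thus $\Lambda=(1+O(\tau^m))/D_1$.

Let $y_i=D_i/D_1$ for $i\ge2$. By (3), $|y_i|\le\tau^{-1/2}$ and $|H(y_2,\dots,y_\nu)|<1/2$. It follows that $N_i=y_i+O(\tau^{m-1})$, and therefore
$$|H(N_2,\dots,N_\nu)|<\tfrac12+O(\tau^{m-1-d}).$$
As $m\ge d+2$, this integer is zero for large $x_*$.

Finally, (C5) and the last line of (3) give $|y_2-n^2|\le1/2$, so $N_2=n^2$. Hence $n\in S$. None of the implied constants depends on $n$. □

**Lemma 13.** *If $n\in S$, then the instance is feasible.*

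*Proof.* Fix integers $z_i\ge0$ with $z_2=n$ and $H(z_2^2,\dots,z_\nu^2)=0$. Put $z_0=0$ and $z_1=1$. Let $x$ tend to infinity through solutions of the Pell equation in (C1). Implied constants may now depend on the $z_i$.

*The initial chain.* By Proposition 1, choose children $X_1,\dots,X_{J-2}=w$ so that $\tau$ decreases by at most $X_0^{-3/4}$ at each step. Put $\rho=\tau(w)$ and $\delta=\sqrt\rho$. Then
$$\rho\sim X_0^{-1/2},\qquad w^4\sim\rho^{-(m+2)}.$$

The positive solutions of $5q^2-q'^2=1$ grow geometrically, so there is one with $q=\Theta(\rho w^4)$. It satisfies $\langle\sqrt5q\rangle\sim1/(2\sqrt5q)$. Define
$$\bar a_i=\frac{(z_i+1)q}{2w^4},\qquad\bar b_i=\frac{(z_i+1)\langle\sqrt5q\rangle}{\rho^m}.$$
Both are $\Theta(\rho)$.

*The remaining variables.* Apply Lemma 10 to $\tau$ and the storage registers, obtaining $w'=X_{J-1}$, $s=X_J$ and $Z$. Set
$$Y_i=Z+(z_i+1)q.$$
The exponent $c$ of that lemma does not depend on $J$. For large $J$ we thus have $w^{-c}\le\rho^3$, and can prescribe the following values with error at most $\rho^3$.

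- At $w'$: $\tau=\rho-\rho^2$.
- At $s$: $\tau=\rho-2\rho^2$, and
$$\tau_i^\pm=\rho(1\pm\delta),\qquad f_i^\pm=\sqrt{p_i^\pm}\,\bar a_i(1\pm\delta),\qquad a_i^\pm=\bar a_i(1\pm2\delta),$$
$$b_i^\pm=\bar b_i(1\pm4m\delta),\qquad D_j^\pm=\frac{z_j^2\rho^2}{4\sqrt5}\Bigl(1\pm\frac1{10n^2}\Bigr).$$
- At $Y_i$: $\tau_i^\pm=\rho(1\pm2\delta)$ and $b_i^\pm=\bar b_i(1\pm3m\delta)$.

The last item prescribes registers of $Z$, because $Y_i-Z$ is already fixed. These prescriptions do not conflict, since different indices use different registers.

By Lemma 10, $\sqrt Z=s+O(\rho^3)$ and $\|\sqrt5Z\|=O(\rho^{m+2})$. Also $s=w^4(1+O(1/w))$. Hence $Y_i$ is a child of $s$, and
$$a_i=\bar a_i(1+O(\rho)),\qquad\theta(Y_i)=\rho^m\bar b_i(1+O(\rho)).\tag{5}$$

*Verification.* All registers and offsets involved tend to zero, and $\rho=o(\delta)$. The linear checks in (C1)–(C3) therefore pass. The inequalities in (C5) hold with slack $\Omega(\rho^2)$.

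In Lemma 11, give tolerance $\rho^3$ to each storage register and $\rho^{m+2}$ to $\theta$. These tolerances change each value by a factor $1+O(\rho)$.

At $Y_i$ we have
$$b_i^\pm(\tau_i^\mp)^m=\rho^m\bar b_i\,(1\pm m\delta+O(\rho)).$$
By (5), both certified inequalities have slack $\Omega(\rho^{m+3/2})$. For each, the product of the tolerances is $\rho^{m+8}$. Since $Y_i\sim\rho^{-2(m+2)}$ and $J$ is large, Lemma 11(2) applies.

At $s$, the certified inequalities of (C2) have slack $\Omega(\rho^{5/2})$. For (C4), put $b_i=\theta(Y_i)/\tau(s)^m$. Then (5) gives
$$D_i=(z_i^2+o(1))\frac{\rho^2}{4\sqrt5}.$$
Recall that $4\sqrt5>6$ and $H(z_2^2,\dots,z_\nu^2)=0$. Thus every polynomial in (3) is positive, is $\Omega(\rho^{4d})$, and is at least a constant fraction of the sum of the absolute values of its monomials. Passing to storage registers and applying the tolerances changes each monomial by a factor $1+o(1)$, so the slack remains $\Omega(\rho^{4d})$.

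The number of storage registers does not depend on $J$, while $s\sim\rho^{-(m+2)}$. For large $J$, Lemma 11(2) therefore applies at $s$ as well. □

*Proof of Theorem 3.* By Lemmas 12 and 13, the instance is feasible if and only if $n\in S$. The part expressing (C1)–(C4) is fixed. The checks in (C5) use multipliers from a fixed number field. By Lemma 6 they are computable from $n$ and have bounded length. This gives the first instance.

For the second, we implement (C5) differently. Each of its inequalities has the form $u\ge rv$, where $r=2n^2\mp1$, $u=\pm2D_2^\mp$ and $v=\pm D_1^\pm$. The storage registers at $s$ are at most $1/100$, so $u$ and $v$ are values of registers with fixed multipliers. Take one further independent register $u'$.

Let $U_0(u,u')$ check $u\ge0$. Let $U_{j+1}(u,u')$ accept $X$ if it has a child $Y\in U_j(u',u)$ passing the checks
$$u(Y)\le u(X),\qquad v(Y)\ge v(X),\qquad u'(Y)\le u(Y)-v(Y).$$
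By induction, every element of $U_j(u,u')$ satisfies $u\ge jv$. So Lemma 12 remains valid when we use the tests $U_r$ for (C5).

In the solution of Lemma 13 we have $u(s)-rv(s)=\Omega(\rho^2)$. For large $J$, Proposition 1 lets us choose the $r$ successive children so that each displayed inequality holds with slack $O(\rho^3)$. The final check then passes once $x$ is large, so Lemma 13 remains valid too.

All the tests $U_j$ are assembled from a fixed finite set of constraints. Their coefficients are therefore bounded independently of $n$. □

## Quadratic Objectives and Treedepth

We now return to linear constraints and the first concluding question of Eiben et al. (2019).

**Theorem 14.** IQP *is* NP*-hard on instances with maximum coefficient one and mixed primal treedepth at most three. On instances of mixed primal treedepth at most two, it is fixed-parameter tractable parameterized by the maximum coefficient.*

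*Proof.* We use the encoding of 3-SAT by incongruences (Stockmeyer and Meyer 1973). Assign the first odd primes to the Boolean variables, and forbid all residues other than 0 and 1 modulo each of them. For each clause, forbid the falsifying residue modulo the product of its primes. We obtain pairs $(p,r)$, with $p\ge3$ polynomially bounded, such that the formula is satisfiable exactly when some $x$ has $x\not\equiv r\pmod p$ for all pairs.

Define
$$h_p(u)=\min_{y\in\mathbb Z}\,(u-py)(u-py-p).$$
This function has period $p$ and equals $u(u-p)$ for $0\le u\le p$. Its second difference is $2-2p$ at multiples of $p$ and $2$ elsewhere. Let $K_p$ be its sum over one period. Then
$$3h_p(u)+\sum_{j=2}^{p-2}h_p(u+j)=\begin{cases}K_p-2+2p&\text{if }p\mid u,\\K_p-2&\text{otherwise.}\end{cases}$$

Sum these expressions over all pairs, with $u=x-r$, giving each occurrence of $h_p$ its own variable $y$. The resulting quadratic polynomial has minimum $\sum(K_p-2)$ if and only if the formula is satisfiable. Negate it and move its constant term into the threshold.

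Now replace each monomial with coefficient $K$ by $|K|$ monomials with coefficient $\operatorname{sign}K$. In each, replace one factor by a fresh variable constrained to equal that factor. The instance has polynomial size and maximum coefficient one. Each fresh variable is adjacent only to vertices in $\{x,y\}$ for a single $y$. Placing $x$ at the root, the variables $y$ below it, and the fresh variables at the leaves shows that the treedepth is at most three.

At treedepth two, every component is a star and can be solved separately. Let $\Delta$ be the maximum coefficient, and branch on the residue of the center $x$ modulo $(2\Delta)!$. A leaf $y$ ranges over an interval and contributes $\alpha y^2+(\beta x+\gamma)y$. If it has an optimal value, one is found among $0$, the roundings of the bounds given by its constraints, and the roundings of $-(\beta x+\gamma)/(2\alpha)$ when $\alpha\ne0$.

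On the residue class, these candidates are affine functions of $x$. Their feasibility, the order of their objective values, and the unboundedness of the leaf depend on the signs of polynomially many polynomials in $x$ of degree at most two. The roots divide the line into polynomially many intervals and points. On each feasible piece where no leaf is unbounded, it remains to maximize one univariate quadratic over an arithmetic progression. □

The *hybrid bound* of Eiben et al. never exceeds the maximum coefficient. Theorem 14 therefore also shows that IQP is NP-hard for constant values of the parameters in their second question. We do not address the part of that question concerning linear objectives.

## Concluding Notes

For quadratic constraints, dropping the domain bound from the treewidth algorithm leads to undecidability already on paths. With a sufficiently large fixed coefficient bound, treedepth marks the exact boundary of decidability on subgraph-closed classes. We have not computed the constants in Theorem 3, and those produced by our construction are very large. Two questions seem particularly natural:

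1. Is QUADRATIC FEASIBILITY decidable on stars when the coefficients are unrestricted?
2. What is the least number of variables for which it is undecidable on a path?
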